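# Near-Optimal Attacks on Linear $\ell_0$ Sketches: Large Approximation Factors and Small Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A small linear sketch can estimate the number of nonzero entries of a fixed vector, but the guarantee is lost when queries depend on earlier answers. Gribelyuk, Lin, Woodruff, Yu and Zhou broke every sketch $A\in\mathbb Z^{r\times n}$ with polynomially bounded entries using $\tilde O(r^8)$ queries. Cohen, Nelson, Sarlós, Singhal and Stemmer reduced this to $O(r^2\log^2 n)$. Both results concern constant approximation factors and use queries with polynomially large entries.

We show that $\tilde O(r^2)$ queries suffice for *every* approximation factor up to $n/\tilde O(r)$. The attack succeeds even if the sketch only has to tell $\tilde O(r)$-sparse vectors from vectors of full support. Both the number of queries and the range of factors are optimal up to logarithms. For constant factors, we obtain $O(r^2\log^2 n)$ queries with polylogarithmic entries, and $\tilde O(r^{2+\delta})$ queries with entries bounded by a constant. Finally, we give an attack with polynomially many queries, all in $\{-1,0,1\}^n$. No smaller alphabet admits an attack.

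## 1 Introduction

In the turnstile streaming model, a frequency vector $x\in\mathbb Z^n$ undergoes insertions and deletions, and an algorithm with little memory estimates a statistic of $x$. A basic statistic is the number of distinct elements, $\|x\|_0=|\{i:x_i\ne0\}|$. For a stream fixed in advance, a linear sketch $Ax$ with polylogarithmically many rows estimates it accurately [KNW10].

**The adversarially robust model.** Users of a deployed sketch see its estimates and react to them. The adversarially robust model [BJWY22] therefore lets each input depend on all earlier outputs. With differential privacy, a linear sketch with $r$ rows can answer $\tilde\Omega(r^2)$ such queries at constant accuracy [HKM+20]. Nonlinear algorithms can do much better on a single stream [GLW+26], but fixed linear maps remain important because their sketches can be added and subtracted.

**Attacks for norm estimation.** Hardt and Woodruff [HW13] attacked real linear sketches for $\ell_2$. Their attack was lifted to polynomially bounded integer queries in [GLW+25]. Cohen and Stemmer [CS26] obtained a near-quadratic attack with real queries.

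**Attacks for $\ell_0$ estimation.** The main theorem of Gribelyuk, Lin, Woodruff, Yu and Zhou [GLW+24] breaks every integer sketch, at a certain constant approximation factor, with $\tilde O(r^8)$ queries. The best subsequent bound is due to Cohen, Nelson, Sarlós, Singhal and Stemmer [CNS+26]. For matrix entries of magnitude at most $\Delta$, it is $O(r^2\log^2(2r\Delta))$ queries, and it improves as the factor tends to $1$.

Their attack distinguishes support sizes that are constant fractions of $n$. For a factor $B$, their bound on the number of coordinates to be discovered grows linearly in $B$. Both attacks also need large frequencies. This leaves two natural defenses open.

> *Can a linear sketch survive many more than $r^2$ adaptive queries if a crude approximation is enough? Can it be robust if all frequencies are small?*

We answer both questions in the negative.

### 1.1 Our Results

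**Definition 1.1 (Gap problem).** In the $(a,b)$-gap problem, the answer must be $0$ if $\|x\|_0\le a$ and $1$ if $\|x\|_0\ge b$. Otherwise either answer is correct.

Any approximation within a factor smaller than $b/a$ solves this problem.

**Definition 1.2 (Linear sketch).** A matrix $A\in\mathbb Z^{r\times n}$ has *size* $s\ge2$ if $Ax$ takes at most $2^s$ values for $x\in\{0,1\}^n$. An *estimator* is a function $f:\mathbb Z^r\to[0,1]$, which may depend on $A$. On query $x$ it answers $1$ with probability $f(Ax)$.

If the entries have magnitude at most $\Delta$, we can take $s=r\log_2(n\Delta+1)$. In the informal statements, $\Delta=\mathrm{poly}(n)$, so $s=O(r\log n)$, and $\tilde O$ hides powers of $\log n$. All our attacks force an error rate arbitrarily close to $1/2$, even if the estimator changes after every query.

**Theorem 1.3 (Informal version of Theorem 4.1).** *For all thresholds $\tilde O(r)\le a<b\le n$, there is an attack that breaks every $r$-row sketch for the $(a,b)$-gap problem with $\tilde O(r^2)$ queries. The query entries are nonnegative integers of magnitude $\tilde O((b/a)^3)$.*

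Together with the known defenses in Section 4.5, this determines the lifetime of linear sketches up to logarithms. If $a$ is somewhat below $r$, sparse recovery survives exponentially many queries. If $a$ is somewhat above $r$, the best lifetime is $\tilde\Theta(r^2)$, whether $b=2a$ or $b=n$.

**Theorem 1.4 (Informal version of Theorem 6.1).** *For every constant approximation factor and every $K\ge3$, there is an attack with $O(s^{2+4/(K-2)})$ queries whose entries lie in $\{0,\dots,O(K^3)\}$.*

**Theorem 1.5 (Informal version of Theorem 7.1).** *For every approximation factor $B$ and $n\ge\mathrm{poly}(s,B)$, there is an attack with $\mathrm{poly}(s,B)$ queries in $\{-1,0,1\}^n$.*

| Attack | Factor | Queries | Magnitude of entries |
|---|---|---|---|
| [GLW+24] | a fixed constant | $\tilde O(r^8)$ | $\tilde O(r^2)$ |
| [CNS+26] | constant | $O(r^2\log^2n)$ | $O(n^3)$ |
| Theorem 1.3 | any $B\le n/\tilde O(r)$ | $\tilde O(r^2)$ | $\tilde O(B^3)$ |
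| Theorem 1.4 | constant | $O(r^2\log^2n)$ | $O(\log^3 s)$ |
| Theorem 1.4 | constant | $\tilde O(r^{2+\delta})$ | $O(\delta^{-3})$ |
| Theorem 1.5 | $B$ | $\mathrm{poly}(s,B)$ | $1$ |

We have not optimized the logarithms in Theorem 1.3 or the polynomial in Theorem 1.5, whose degree is large.

### 1.2 Technical Overview

**Fingerprinting codes.** The plan of [GLW+24] is to show by an entropy argument that few coordinates are significant, to hide the others by matching moments, and to find the significant ones with a fingerprinting code [Tar08, SU15]. We keep this plan. From [CNS+26] we take a random set of coordinates that carries noise, separate testing and scoring rounds, likelihood-ratio scores, and the freezing of accused coordinates.

**Significant coordinates.** We call a coordinate significant if adding its column noticeably changes the law of the sketched noise. For any other coordinate, the sketched noise contains an independent random multiple of that column. This is the Bernoulli-part extraction used for local limit theorems [McD79]. It reduces moment matching to one dimension, where $O(\log n)$ moments suffice in place of the $O(r\log n)$ used in [GLW+24].

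**Levels.** The noise must fit inside a sparse query, so it occupies at most a $1/B$ fraction of the coordinates. About $sB$ coordinates may then be significant, which is too many. We instead use levels $V_0,V_1,\dots$ whose sizes grow by a polylogarithmic factor $\gamma$. We pass from sparse to dense queries in stages, and $V_u$ supplies the noise in stage $u$.

Each level must be hidden by its predecessor before it can hide its successor. Hiding by magnitude alone costs a polynomial factor per level, which leads to superpolynomial entries. Moment matching lowers this cost to $\gamma^3$ per level.

**Weighted accounting.** A coordinate whose moments are conserved is never identically zero, so it takes part in all earlier stages. In stage $u$, about $s\gamma^k$ coordinates of $V_{u+k}$ may be significant. We arrange that the law of each changes by only about $\gamma^{-2k}$ in that stage. Over $T$ rounds its score then fluctuates by about $\gamma^{-k}\sqrt T$, and we accuse it at this smaller threshold.

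The two powers of $\gamma$ cancel, so the significant coordinates can collect only $\tilde O(s\sqrt T)$ score in total. Accurate answers generate score $\tilde\Omega(T)$. Hence accuracy cannot last beyond $T=\tilde O(s^2)$ rounds.

### 1.3 Overview of the Attacks with Small Frequencies

These attacks use online gradient descent [Zin03] instead of accusations. The analysis compares the adversary with one hard choice of parameters that depends on $A$, as [CS26] does for $\ell_2$. For Theorem 1.4, this choice switches off the significant coordinates.

For ternary queries, moment matching is unavailable because $\|x\|_0=\sum_i x_i^2$. The hard choice is then a sum of short kernel vectors, found by the pigeonhole argument of discrepancy theory [Spe85]. We turn on one small group of coordinates at a time, along a symmetric path on which the first- and second-order terms cancel.

## 2 Preliminaries

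We write $\log$ for $\log_2$ and $A_i$ for the $i$-th column of $A$. Fix $\eta\in(0,1/10)$. Constants may depend on $\eta$ and on nothing else.

A *measure* is a finitely supported real function on $\mathbb Z$ or $\mathbb Z^r$. Put $\|\rho\|=\sum_z|\rho(z)|$ and $\langle f,\rho\rangle=\sum_z f(z)\rho(z)$. Inequalities, minima and absolute values of measures are pointwise. **Products and powers of measures denote convolutions**, so $\|\rho\pi\|\le\|\rho\|\|\pi\|$.

Let $\delta_z$ be the point mass at $z$, let $\nabla=\delta_1-\delta_0$, and let $U_R$ be uniform on $\{0,\dots,R-1\}$. For a measure $\rho$ on $\mathbb Z$, let $\rho[v]$ be its image under $k\mapsto kv$. This operation preserves convolution and does not increase the norm. A measure $\Gamma$ on $\mathbb Z$ has *order $K$* if $\langle p,\Gamma\rangle=0$ for all polynomials $p$ of degree less than $K$.

A distribution $\pi$ *contains* a distribution $\rho$ *with probability $p$* if $\pi\ge\rho\pi'$ for some $\pi'\ge0$ with $\|\pi'\|\ge p$. These probabilities multiply when containments are convolved or chained. Splitting off $\rho\pi'$ gives, for every measure $\Gamma$,
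$$\|\Gamma\pi\|\le\|\Gamma\rho\|+(1-p)\|\Gamma\|.\tag{1}$$

### 2.1 Interactive Attacks and Fingerprinting Scores

We use the informed responders of [CNS+26]. The matrix $A$ is fixed first, and a random matrix is handled by conditioning. The adversary knows $n$, $s$ and the thresholds. In round $t$, the responder chooses an estimator $f_t$, knowing $A$ and the whole past, including the adversary's earlier coins. The adversary then draws $x_t$ and receives a bit $Z_t$ with mean $f_t(Ax_t)$. We write $\mathbb E_t$ for expectation given the past and $f_t$.

**Definition 2.1.** An attack with $T$ queries *breaks* a gap problem if, for every matrix of size $s$ and every responder, both of the following hold with probability at least $0.9$.

1. At least $(1/2-3\eta)T$ answers are wrong.
2. If the responder always uses the same estimator $f$, the attack outputs a distribution on which $f$ errs with probability at least $1/2-3\eta$.

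The second condition is the form of failure considered in [GLW+24].

Our attacks share a template. In round $t$, the past determines a pair of distributions $(P_t^0,P_t^1)$. With probability $1-\eta$ the round is a *test*, with query drawn from $\frac12(P_t^0+P_t^1)$. Otherwise it is a *probe*, which is used for learning. The output is the average of all $2T$ distributions.

A pair is *valid* if $P^0_t(\|x\|_0>a)\le\eta$ and $P^1_t(\|x\|_0<b)\le\eta$. The *advantage* in round $t$ is
$$\mathrm{adv}_t=\mathbb E_{x\sim P_t^1}f_t(Ax)-\mathbb E_{x\sim P_t^0}f_t(Ax).$$

**Lemma 2.2.** *Let $T\ge3/\eta^2$. Suppose that with probability at least $0.95$, all pairs are valid and $\sum_t\mathrm{adv}_t\le\eta T$. Then the attack breaks the gap problem.*

*Proof.* A test on a valid pair causes an error with probability at least $\frac12-\eta-\frac12\mathrm{adv}_t$. On the stated event, the average of these bounds is at least $\frac12-\frac32\eta$, which gives the second condition. On the same event, the conditional error probabilities of the rounds sum to at least $(1-\eta)(\frac12-\frac32\eta)T\ge(\frac12-2\eta)T$. By the Azuma–Hoeffding inequality, the number of errors falls $\eta T$ below this sum with probability at most $e^{-2\eta^2T}<0.05$. ∎

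**Lemma 2.3 (Score identity).** *Let $y_e$ be independent integers with laws $D_e+\theta c_e\Gamma_e$, where each $c_e$ is a real number and each law is positive on the support of $\Gamma_e$. For $v_e\in\mathbb Z^r$, put $Y=\sum_ey_ev_e$, and let $\rho_e$ be the law of $Y-y_ev_e$. Define*
$$\psi_e=\frac{\Gamma_e(y_e)}{(D_e+\theta c_e\Gamma_e)(y_e)}.$$
*Then*
$$\mathbb E[f(Y)\psi_e]=\langle f,\Gamma_e[v_e]\rho_e\rangle\qquad\text{and}\qquad\frac{d}{d\theta}\mathbb Ef(Y)=\sum_ec_e\,\mathbb E[f(Y)\psi_e].$$

*Proof.* Weighting by $\psi_e$ replaces the law of $y_e$ by $\Gamma_e$. This gives the first identity. The second is the product rule applied to $\prod_e(D_e+\theta c_e\Gamma_e)[v_e]$. ∎

### 2.2 Standard Inequalities

Besides the Chernoff bounds and Pinsker's inequality, we use the following results.

- **Freedman's inequality** [Fre75]. Suppose a martingale starts at $0$, its increments have magnitude at most $c$, and its conditional variances sum to at most $v$. Then it ever reaches magnitude $\lambda$ with probability at most $2\exp(-\lambda^2/(2v+2c\lambda/3))$.
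- **Markov's polynomial inequality.** On an interval of length $\ell$, a polynomial of degree at most $K$ satisfies $\max|p'|\le(2K^2/\ell)\max|p|$.
- **Sums of uniform variables** [MR08, Remarks (b) and (e)]. For $P\ge2$ and $k\ge1$, the distribution $U_P^k$ is unimodal with maximum at most $2/(P\sqrt k)$. Hence $\|\nabla U_P^k\|\le4/(P\sqrt k)$.
- **Kleitman's theorem** [Kle66]. For an integer $t<m/2$, a subset of $\{0,1\}^m$ of Hamming diameter at most $2t$ has at most $\sum_{i\le t}\binom mi$ elements.

## 3 Significant Coordinates of the Sketching Matrix

For $H\subseteq[n]$, let $\nu_H$ be the law of $\sum_{l\in H}\xi_lA_l$, where the $\xi_l$ are independent uniform bits. The *significance* of $i\notin H$ is
$$d_H(i)=\|\nabla[A_i]\,\nu_H\|.$$
We first show that it is usually small.

**Lemma 3.1.** *Let $H$ be a uniformly random set of $h\ge1$ coordinates, and let $i$ be uniform outside $H$. Then $\mathbb E\,d_H(i)^2\le6s/h$.*

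*Proof.* Condition on $F=H\cup\{i\}$, so that $i$ is uniform in $F$. Let $Y=\sum_{l\in F}\xi_lA_l$. The bits are independent and $Y$ takes at most $2^s$ values, so $\sum_{l\in F}I(\xi_l;Y)\le s\ln2$ in nats.

For either value of $\xi_l$, the conditional law of $Y$ differs from its unconditional law by $d_{F\setminus\{l\}}(l)/2$ in norm. Pinsker's inequality gives $I(\xi_l;Y)\ge d_{F\setminus\{l\}}(l)^2/8$. Now average over $l$ and use $8\ln2<6$. ∎

The next lemma extracts one-dimensional noise along an insignificant column.

**Lemma 3.2.** *For every integer $P\ge2$, the distribution $\nu_H$ contains $U_P[A_i]$ with probability $1-(P-1)d_H(i)/2$.*

*Proof.* Write $\nu=\nu_H$ and put $\nu'(z)=\min_{0\le k<P}\nu(z+kA_i)$. Then $\nu'(z-kA_i)\le\nu(z)$ for $0\le k<P$, so $\nu'U_P[A_i]\le\nu$. Also,
$$\nu(z)-\nu'(z)\le\sum_{k=0}^{P-2}\big(\nu(z+kA_i)-\nu(z+(k+1)A_i)\big)_+.$$
Each of the $P-1$ terms sums over $z$ to $d_H(i)/2$. ∎

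Such noise hides a difference of high order because of the following factorization.

**Lemma 3.3.** *If $\Gamma$ has order $K$ and is supported on $\{0,\dots,R-1\}$, then $\Gamma=\nabla^K\Xi$ for a measure $\Xi$ with $\|\Xi\|\le(eR/K)^K\|\Gamma\|$.*

*Proof.* Induction on $K$ gives the discrete Taylor formula
$$\delta_m=\sum_{k<K}\binom mk\nabla^k+\nabla^K\sum_{l=0}^{m-K}\binom{m-1-l}{K-1}\delta_l.$$
The last sum has norm $\binom mK\le(eR/K)^K$. Multiply by $\Gamma(m)$ and sum over $m$. The terms with $k<K$ vanish, since $\binom mk$ is a polynomial in $m$ of degree $k$. ∎

## 4 Attack for Every Approximation Factor

**Theorem 4.1.** *There is a constant $C$ such that the following holds for all integers $1\le a<b\le n$ with $a\ge Cs\log^7b$. There is an attack that breaks the $(a,b)$-gap problem with $O(s^2\log^{25}b)$ queries. All query entries are nonnegative integers of magnitude $O((b/a)^3\log^{10}b)$.*

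### 4.1 Construction and Analysis Overview

We use only the first $b$ coordinates, so assume $n=b$. The hypothesis gives $s\le b$. By increasing $C$, we may also assume that $b$ is sufficiently large. Set
$$L=\lceil\log b\rceil,\qquad K=10L,\qquad Q=256K,\qquad n_0=\lfloor\eta a/(4Q)\rfloor\ge1.$$
Let $\gamma$ be the least power of two with $\gamma\ge32K^2$, and put $\varepsilon=\gamma^{-2}$.

**Levels.** Let $J$ be the least integer with $\sum_{j=0}^Jn_0\gamma^j\ge b$. Then $1\le J\le L$ and $\gamma^J\le\gamma b/n_0$. Partition $[b]$ uniformly at random into $V_0,\dots,V_J$, with $|V_j|=n_0\gamma^j$ for $j<J$. Thus $|V_J|\le n_0\gamma^J$. Put
$$R_u=2\gamma^{3(J-u)}\quad(0\le u\le J),\qquad\kappa=1/\log R_0.$$
Each $R_u$ is a power of two. Moreover, $R_0=O((b/a)^3L^9)$ and $1/\kappa=O(L)$.

For $i\in V_j$ and $u<j$, give the pair $(i,u)$ the *weight* $w_{i,u}=\gamma^{-(j-u-1)}$. Call the pair *significant* if $d_{V_u}(i)>\kappa$. The adversary knows the weights, but not which pairs are significant. Define
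$$W=\frac{600J^2\gamma s}{\kappa^2},\qquad T=\left\lceil K\left(\frac{200JQW}{\eta^2\varepsilon}\right)^2\right\rceil,\qquad\lambda_{i,u}=3\big(w_{i,u}\sqrt{TK}+K\big).$$
Then $W=O(sL^6)$ and $T=O(s^2L^{25})$.

**Distributions.** The following lemma is proved in Section 5.

**Lemma 4.2.** *There are distributions $D_{j,u}$ on $\{0,\dots,R_0-1\}$, for $0\le u\le j\le J$, that do not depend on $A$ and have the following properties. Write $\Gamma_{j,u}=D_{j,u+1}-D_{j,u}$ for $u<j$.*

1. *A sample of $D_{j,u}$ is nonzero with probability at most $\varepsilon^{j-u}$, and $D_{j,j}\ge\frac18U_{R_j}$.*
2. *We have $\|\Gamma_{j,u}\|\le2\varepsilon^{j-u-1}$ and $|\Gamma_{j,u}|\le(4/\varepsilon)\min(D_{j,u},D_{j,u+1})$.*
3. *Let $\pi_u=\prod_{l\in V_u}D_{u,u}^Q[A_l]$. If $i\in V_j$, $u<j$, and $(i,u)$ is not significant, then $\|\Gamma_{j,u}[A_i]\pi_u\|\le6e^{-K}$.*

**Slots and hybrids.** Each coordinate $i\in V_j$ has $Q$ *slots*, and $x_i$ is the sum of their values. Each slot $e$ has a *floor* $\phi_e\in\{0,\dots,j\}$. In *hybrid $u$*, all slots are independent and slot $e$ has law
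$$D_{j,\min(j,\max(u,\phi_e))}.$$
Call $e$ *active at stage $u$* if $\phi_e\le u<j$. From hybrid $u$ to hybrid $u+1$, active slots change from $D_{j,u}$ to $D_{j,u+1}$, and all other slots keep their laws. In both hybrids, the contribution of $V_u$ to the sketch has law $\pi_u$, whatever the floors are.

> **The attack.** Start with all floors equal to $0$. For every slot $e$ of a coordinate in $V_j$ and every $u<j$, keep a score $S_{e,u}$, initially $0$.
>
> Run the template for $T$ rounds, with $P_t^0$ the current hybrid $0$ and $P_t^1$ hybrid $J$. A probe proceeds as follows.
>
> 1. Choose $u\in\{0,\dots,J-1\}$ and $\theta\in[0,1]$ uniformly.
> 2. Independently draw each slot active at stage $u$ from $D_{j,u}+\theta\Gamma_{j,u}$, where $j$ is its level. Draw the other slots as in hybrid $u$.
> 3. Query the resulting vector and receive $Z_t$.
> 4. For each active slot $e$, with value $y_e$, add to $S_{e,u}$ the amount
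> $$X^t_{e,u}=\frac{\varepsilon Z_t}{4}\cdot\frac{\Gamma_{j,u}(y_e)}{(D_{j,u}+\theta\Gamma_{j,u})(y_e)}.$$
> 5. If an active slot $e$ of coordinate $i$ now has $S_{e,u}>2\lambda_{i,u}$, *accuse* it at stage $u$ by setting $\phi_e=u+1$.

Put $X^t_{e,u}=0$ when $S_{e,u}$ is not updated in round $t$. Write $S^t_{e,u}$ for the score after round $t$, and define its *drift* as $G^t_{e,u}=\sum_{t'\le t}\mathbb E_{t'}X^{t'}_{e,u}$. Below, $i$ always denotes the coordinate of slot $e$. Lemma 4.2(2) gives
$$|X^t_{e,u}|\le1,\qquad\mathbb E_t(X^t_{e,u})^2\le\mathbb E_t|X^t_{e,u}|\le w_{i,u}^2.\tag{2}$$

The analysis takes place on a single event. Let $\mathcal E$ be the event that the significant pairs have total weight at most $W$, and that $|S^t_{e,u}-G^t_{e,u}|<\lambda_{i,u}$ for all $e,u,t$.

**Lemma 4.3.** $\Pr[\mathcal E]\ge0.98$.

*Proof.* By Lemma 3.1, the expected total weight of the significant pairs is at most
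$$\sum_{0\le u<j\le J}n_0\gamma^j\cdot\frac{6s}{n_0\gamma^u\kappa^2}\cdot\gamma^{-(j-u-1)}\le\frac W{100}.$$
So the first condition fails with probability at most $0.01$.

Now fix the partition, a slot and a stage, and drop the subscripts. By (2), $S^t-G^t$ is a martingale with increments of magnitude at most $2$ and total conditional variance at most $Tw^2$. Since $\lambda^2\ge9w^2TK+3K\lambda$, Freedman's inequality bounds the failure probability by $2e^{-K}$. There are at most $bQJ$ scores, and $2bQJe^{-K}\le0.01$. ∎

### 4.2 Soundness

**Lemma 4.4 (Soundness).** *If $(i,u)$ is not significant, then $|G^t_{e,u}|\le6Te^{-K}$ for all slots $e$ of $i$ and all $t$. On $\mathcal E$, none of these slots is accused at stage $u$.*

*Proof.* Fix the past, $f_t$ and $\theta$ in a probe at stage $u$ in which $e$ is active. The law $\rho_e$ in Lemma 2.3 has $\pi_u$ as a factor. By Lemma 4.2(3), the expected increment has magnitude at most $6e^{-K}$. This proves the first claim. Since $6Te^{-K}\le1\le\lambda_{i,u}$, the score stays below $2\lambda_{i,u}$ on $\mathcal E$. ∎

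**Lemma 4.5.** *On $\mathcal E$, every pair $(P^0_t,P^1_t)$ is valid.*

*Proof.* In hybrid $0$, a slot of level $j$ with floor $0$ is nonzero with probability at most $\varepsilon^j$. If its floor is $u+1$, then $(i,u)$ is significant by Lemma 4.4, and the slot is nonzero with probability at most $\varepsilon^{j-u-1}\le w_{i,u}$. Therefore
$$\mathbb E_{P_t^0}\|x\|_0\le Q\sum_jn_0\gamma^j\varepsilon^j+QW\le2Qn_0+QW\le\eta a.$$
The last step uses $QW=O(sL^7)$ and the hypothesis on $a$. Markov's inequality gives the condition on $P_t^0$.

In hybrid $J$, each slot of level $j$ has law $D_{j,j}$, so it is positive with probability at least $1/16$. Slots are never negative. Hence $\|x\|_0<b$ with probability at most $be^{-Q/16}\le\eta$. ∎

### 4.3 Completeness

**Lemma 4.6.** *On $\mathcal E$, every drift satisfies $G^T_{e,u}\le24w_{i,u}\sqrt{TK}$.*

*Proof.* We drop the subscripts. If $Tw^2\le K$, then (2) gives $G^T\le Tw^2\le w\sqrt{TK}$.

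Otherwise $\lambda\le6w\sqrt{TK}$. Floors only increase, so a slot accused at stage $u$ is never again active at that stage. Thus $S^T\le2\lambda+1$, and on $\mathcal E$ we get $G^T\le3\lambda+1\le4\lambda$. ∎

**Lemma 4.7 (Completeness).** *On $\mathcal E$, we have $\sum_t\mathrm{adv}_t\le\eta T$.*

*Proof.* Fix a round $t$. Let $F_u$ be the mean of $f_t(Ax)$ in the current hybrid $u$. Stage $u$ is probed with probability $\eta/J$. Integrating Lemma 2.3 over $\theta$, with $c_e=1$, gives
$$\sum_e\mathbb E_tX^t_{e,u}=\frac{\eta\varepsilon}{4J}(F_{u+1}-F_u).$$
These differences sum over $u$ to $\mathrm{adv}_t$. We use Lemma 4.6 for significant pairs and Lemma 4.4 for the others:
$$\sum_t\mathrm{adv}_t=\frac{4J}{\eta\varepsilon}\sum_{e,u}G^T_{e,u}\le\frac{4J}{\eta\varepsilon}\Big(24QW\sqrt{TK}+6bQJTe^{-K}\Big).$$
The first term contributes at most $\eta T/2$ by the choice of $T$. So does the second, because $e^{-K}\le b^{-10}$ while $J$, $Q$ and $1/\varepsilon$ are polylogarithmic in $b$. ∎

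### 4.4 Proof of the Main Theorem

*Proof of Theorem 4.1.* Lemmas 4.3, 4.5 and 4.7 verify the hypothesis of Lemma 2.2. The attack makes $T=O(s^2L^{25})$ queries. Every entry lies between $0$ and $QR_0=O((b/a)^3L^{10})$. ∎

The attack uses $\mathrm{poly}(n)$ arithmetic and sampling operations, since the distributions of Section 5 are obtained from linear programs of size $\mathrm{poly}(R_0)$.

### 4.5 Optimality

For $b\ge2a$, the privacy-based defense of [HKM+20] answers $\tilde\Omega(r^2)$ adaptive queries with $r$ rows (see also [CNS+26, Section 1]). So the query bound is optimal up to logarithms.

The condition on $a$ is also needed, by a standard sparse recovery argument. Suppose query entries have magnitude at most $M$, and let $A$ be a uniformly random $0/1$ matrix. Answer $0$ exactly when $Ax=Az$ for some integer vector $z$ with $\|z\|_0\le a$ and $\|z\|_\infty\le M$.

On a fixed query, this answer differs from the indicator of $\|x\|_0>a$ with probability at most $(n(2M+1))^a2^{-r}$. Until the first such difference, the interaction agrees with one that does not depend on $A$. Hence $r=O(a\log(nM)+\log T)$ rows suffice for $T$ adaptive queries.

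## 5 Constructing the Hard Input Distributions

The basic step replaces a distribution by $\delta_0$ and restores its moments using a small amount of mass on larger values. The proof uses the standard duality between moment matching and polynomial approximation (see, for example, [WY19]).

**Lemma 5.1.** *Let $\beta'$ be a distribution on $\{0,\dots,R'-1\}$, let $0<\varepsilon\le1$, and let $R\ge32K^2R'/\varepsilon$ be an integer. There are distributions $\alpha,\beta\ge\frac14U_R$ on $\{0,\dots,R-1\}$ such that*
$$\Gamma=(\beta'+\varepsilon\alpha)-(\delta_0+\varepsilon\beta)$$
*has order $K$ and satisfies $|\Gamma|\le4\min(\alpha,\beta)$.*

*Proof.* Let $p$ have degree less than $K$. Let $m$ be the maximum of $|p|$ on $\{0,\dots,R-1\}$, and let $\bar m$ be its maximum on $[0,R-1]$. Markov's polynomial inequality gives $|p'|\le4K^2\bar m/R$ on this interval. Hence $\bar m\le m+2K^2\bar m/R$, so $\bar m\le2m$. It follows that
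$$|\langle p,\beta'-\delta_0\rangle|\le8K^2mR'/R\le\varepsilon m/4.$$
By the Hahn–Banach theorem in $\ell_\infty^R$, there is a measure $\chi$ on $\{0,\dots,R-1\}$ with $\|\chi\|\le1/4$ such that $\beta'-\delta_0-\varepsilon\chi$ has order $K$. Taking $p=1$ shows that $\chi$ has total mass zero.

Define
$$\rho=\tfrac14U_R+\tfrac14\beta'+|\chi|+(\tfrac12-\|\chi\|)\delta_0,\qquad\alpha=\rho-\tfrac12\chi,\qquad\beta=\rho+\tfrac12\chi.$$
Both $\alpha$ and $\beta$ have mass one and are at least $\frac14(U_R+\beta'+\delta_0)+\frac12|\chi|$. Finally, $\Gamma=\beta'-\delta_0-\varepsilon\chi$, so $|\Gamma|\le\beta'+\delta_0+|\chi|\le4\min(\alpha,\beta)$. ∎

*Proof of Lemma 4.2, parts 1 and 2.* Let $\beta_J=U_2$. For $u=J-1,\dots,0$, apply Lemma 5.1 to $\beta_{u+1}$ with $R'=R_{u+1}$ and $R=R_u$, obtaining $\alpha_u$ and $\beta_u$. This is allowed because $R_u/R_{u+1}=\gamma^3\ge32K^2/\varepsilon$. Define
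$$D_{j,u}=\delta_0+\tfrac12\varepsilon^{j-u}(\beta_u-\delta_0)+\tfrac12\sum_{v=0}^{u-1}\varepsilon^{j-v}(\alpha_v-\delta_0).$$
The coefficients of $\beta_u$ and the $\alpha_v$ sum to at most $\varepsilon^{j-u}\le1$. So $D_{j,u}$ is a distribution, and part 1 follows.

Subtraction gives
$$\Gamma_{j,u}=\tfrac12\varepsilon^{j-u-1}\big((\beta_{u+1}+\varepsilon\alpha_u)-(\delta_0+\varepsilon\beta_u)\big).\tag{3}$$
Thus $|\Gamma_{j,u}|\le2\varepsilon^{j-u-1}\min(\alpha_u,\beta_u)$. Part 2 follows, since $D_{j,u}\ge\frac12\varepsilon^{j-u}\beta_u$ and $D_{j,u+1}\ge\frac12\varepsilon^{j-u}\alpha_u$. ∎

### 5.1 Bounding the Total Variation Distance

*Proof of Lemma 4.2, part 3.* Write $R=R_u$ and $\omega=\prod_{l\in V_u}U_R[A_l]$. We show that $\pi_u$ contains $U_R^K[A_i]$ with high probability.

Since $D_{u,u}\ge\frac18U_R$, each of the $Q=256K$ slots of a coordinate can be viewed as a draw from $U_R$ with probability $1/8$. By the Chernoff bound, at least $16K$ of them are such draws, except with probability $e^{-4K}$. So $\pi_u$ contains $\omega^{16K}$ with probability $1-be^{-4K}\ge1-e^{-K}$.

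By binary expansion, $\omega$ is the law of $\sum_{0\le k<\log R}2^kY_k$, where the $Y_k$ are independent with law $\nu_{V_u}$. By Lemma 3.2, the law of $2^kY_k$ contains $U_2[2^kA_i]$ with probability $1-\kappa/2$. Hence $\omega$ contains
$$\prod_{0\le k<\log R}U_2[2^kA_i]=U_R[A_i]$$
with probability $(1-\kappa/2)^{\log R}\ge1/2$. By another Chernoff bound, $\omega^{16K}$ contains $U_R^K[A_i]$ with probability $1-e^{-K}$. Therefore $\pi_u$ contains it with probability $1-2e^{-K}$.

By (3), $\Gamma_{j,u}$ has order $K$ and is supported on $\{0,\dots,R-1\}$. Since $\|\nabla U_R\|=2/R$ and $K\ge15$, Lemma 3.3 gives
$$\|\Gamma_{j,u}U_R^K\|\le2(eR/K)^K(2/R)^K\le2e^{-K}.$$
Inequality (1) now gives $\|\Gamma_{j,u}[A_i]\pi_u\|\le2e^{-K}+4e^{-K}$. ∎

## 6 Attack with Bounded Frequencies

**Theorem 6.1.** *There is a constant $C$ such that the following holds for all $B\ge3$, all integers $K\ge3$, and all $n\ge CB^{12}s^{K/(K-2)}$. There is an attack that breaks the $(n/B,\,n-n/B)$-gap problem with $O(B^{26}s^{2K/(K-2)})$ queries, whose entries lie in $\{0,\dots,O(BK^2+K^3)\}$.*

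For constant $B$, the choice $K=\lceil\log s\rceil+2$ gives $O(s^2)$ queries with entries $O(\log^3s)$.

For general $B$, the choice $K=3$ gives entries $O(B)$. This is optimal for nonnegative queries. If the entries lie in $\{0,\dots,M\}$ with $M<B-1$, the single counter $\sum_ix_i$ solves the problem without error.

### 6.1 Reduction to Online Gradient Descent

The parameters of Section 4 are no longer in use. In this section and the next, put $\varepsilon=\eta/(6B)$.

We first reduce the dimension to any desired $N\le n$. Split $[n]$ into $N$ blocks of size at most $2n/N$, and use queries that are constant on each block. The effective matrix has one column per block, equal to the sum of the columns in that block. It still has size $s$, and we again call it $A$. By Markov's inequality, a pair of distributions on $\mathbb Z^N$ gives a valid pair whenever
$$\mathbb E_{P^0}\|x\|_0\le3\varepsilon N\qquad\text{and}\qquad\mathbb E_{P^1}(N-\|x\|_0)\le3\varepsilon N.\tag{4}$$

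**Lemma 6.2.** *Let $V\subseteq[N]$, let $\mathcal K\subseteq[0,1]^V$ be nonempty, closed and convex, and let $\Psi\ge1$. Suppose each $\mu\in\mathcal K$ specifies a valid pair and a probe. The probe produces a query $x$ and a vector $\psi\in\mathbb R^V$ with $\|\psi\|_2\le\Psi$. Put $g(\mu,f)=\mathbb E[f(Ax)\psi]$, and suppose the advantage of $f$ on the pair is $\langle\mu,g(\mu,f)\rangle$.*

*Then there is an attack with $T=\lceil(22\Psi/\eta^2)^2N\rceil$ queries and the following guarantee. If some $\mu^*\in\mathcal K$ satisfies*
$$\langle\mu^*,g(\mu,f)\rangle\le\eta/2\quad\text{for all $\mu\in\mathcal K$ and all estimators $f$},\tag{5}$$
*then $\sum_t\mathrm{adv}_t\le\eta T$ with probability at least $0.99$.*

*Proof.* Start from any $\mu_1\in\mathcal K$. Let $\hat g_t=Z_t\psi_t/\eta$ in a probe and $\hat g_t=0$ in a test, so that $\mathbb E_t\hat g_t=g(\mu_t,f_t)$. Let $\mu_{t+1}$ be the Euclidean projection of $\mu_t-\zeta\hat g_t$ onto $\mathcal K$, where $\zeta=\eta\sqrt{N/T}/\Psi$. Expanding $\|\mu_t-\zeta\hat g_t-\mu^*\|_2^2$ and telescoping gives
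$$\sum_t\langle\mu_t-\mu^*,\hat g_t\rangle\le\frac N{2\zeta}+\frac{\zeta T\Psi^2}{2\eta^2}=\frac{\Psi\sqrt{NT}}\eta.$$
Each summand has magnitude at most $\Psi\sqrt N/\eta$. By Chebyshev's inequality for martingales, with probability at least $0.99$ their conditional expectations sum to at most $11\Psi\sqrt{NT}/\eta\le\eta T/2$. Adding (5) over all rounds proves the claim. ∎

### 6.2 Analysis of the Attack

Repeating the noise reduces significance at a square-root rate.

**Lemma 6.3.** *If $0<\kappa\le1$ and $d_H(i)\le\kappa$, then $\|\nabla[A_i]\nu_H^m\|\le9\kappa/\sqrt m$ for all $m\ge1$.*

*Proof.* Let $P=\lfloor1/\kappa\rfloor+1$. By Lemma 3.2, $\nu_H=\frac12(\nu_1+\nu_2)$ for distributions $\nu_1,\nu_2$, where $\nu_1$ has $U_P[A_i]$ as a factor. Thus $\|\nabla[A_i]\nu_1^k\|\le4\kappa/\sqrt k$ for $k\ge1$. Since $\nu_2=2\nu_H-\nu_1$, we also have $\|\nabla[A_i]\nu_2\|\le6\kappa$.

It follows that $\|\nabla[A_i]\nu_1^k\nu_2^{m-k}\|\le6\kappa/\sqrt{k+1}$ for $0\le k\le m$. Average over $k\sim\mathrm{Bin}(m,1/2)$, using $\mathbb E[1/(k+1)]\le2/m$ and Jensen's inequality. ∎

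*Proof of Theorem 6.1.* For a large constant $C_1$, set
$$N=\big\lceil(C_1s/\varepsilon^4)^{K/(K-2)}\big\rceil,\qquad R=\lceil64K^2/\varepsilon\rceil,\qquad\kappa=\frac\varepsilon{1600}\Big(\frac\eta{4N}\Big)^{1/K}.$$
Choose a uniformly random $H\subseteq[N]$ of size $\lfloor\varepsilon N\rfloor$, and let $V=[N]\setminus H$.

**Queries.** Apply Lemma 5.1 with $\beta'=\delta_1$ and $R'=2$, and put
$$D_0=\frac{\delta_0+\varepsilon\beta}{1+\varepsilon},\qquad D_1=\frac{\delta_1+\varepsilon\alpha}{1+\varepsilon},\qquad\Gamma=D_1-D_0.$$
Then $\Gamma$ has order $K$, and $|\Gamma|\le(4/\varepsilon)\min(D_0,D_1)$.

Let $\mathcal K=\{\mu\in[0,1]^V:\sum_i(1-\mu_i)\le\varepsilon N\}$. For $\theta\in[0,1]$, let $P^\theta$ have independent coordinates, with law $\mathrm{Bin}(K^3,1/2)$ on $H$ and law $D_0+\theta\mu_i\Gamma$ at $i\in V$. A coordinate $i\in V$ is nonzero under $P^0$ with probability at most $\varepsilon$. It is zero under $P^1$ with probability at most $1-\mu_i+\varepsilon$. Hence (4) holds.

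A probe draws $\theta$ uniformly, draws $x\sim P^\theta$, and uses the scores $\psi_i$ of Lemma 2.3 with $c_i=\mu_i$. That lemma shows that the advantage is $\langle\mu,g\rangle$. We may take $\Psi=4\sqrt N/\varepsilon$.

**The hard choice.** Let $\mu_i^*=1$ if $d_H(i)\le\kappa$, and $\mu_i^*=0$ otherwise. By Lemma 3.1, the expected number of zeros in $\mu^*$ is at most
$$\frac{12s}{\varepsilon\kappa^2}=O(s\varepsilon^{-3}N^{2/K}).$$
For large $C_1$, this is at most $\varepsilon N/100$. So $\mu^*\in\mathcal K$ with probability at least $0.99$.

The coordinates of $H$ contribute $\nu_H^{K^3}$ to the sketch. If $\mu_i^*=1$, then Lemmas 2.3, 3.3 and 6.3 give
$$|g_i|\le\|\Gamma[A_i]\nu_H^{K^3}\|\le2\Big(\frac{eR}K\Big)^K\|\nabla[A_i]\nu_H^{K^2}\|^K\le2\Big(\frac{1600\kappa}\varepsilon\Big)^K=\frac\eta{2N}.$$
Thus (5) holds. Lemmas 6.2 and 2.2 give an attack with $O(N^2/\varepsilon^2)$ queries and entries at most $\max(R,K^3)$. Since $K/(K-2)\le3$, we have $N=O(B^{12}s^{K/(K-2)})$, and the theorem follows. ∎

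## 7 Attack with Ternary Queries

**Theorem 7.1.** *There is a constant $C$ such that for all $B\ge3$ and $n\ge CB^{21}s^7$, there is an attack that breaks the $(n/B,\,n-n/B)$-gap problem with $O(B^{62}s^{20})$ queries in $\{-1,0,1\}^n$.*

On these queries, $\|x\|_p^p=\|x\|_0$ for every $p>0$, so the same attack applies to every frequency moment. If entries are restricted to two fixed values, then $\sum_ix_i$ determines $\|x\|_0$, and no attack exists.

We first show that most of a randomly signed set of columns sums to zero.

**Lemma 7.2.** *Let $F$ be a set of $m\ge4/\varepsilon$ coordinates, and let $\sigma\in\{\pm1\}^F$ be uniform. Except with probability $2^se^{-\varepsilon^2m/8}$, there is $I\subseteq F$ with $|I|\ge(1-\varepsilon)m$ and $\sum_{i\in I}\sigma_iA_i=0$.*

*Proof.* Call $z\in\{0,1\}^F$ bad if no $z'\in\{0,1\}^F$ with $Az'=Az$ is at Hamming distance at least $(1-\varepsilon)m$ from $z$. The bad points with a given sketch form a set of diameter at most $2t$, where
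$$t=\lceil(1-\varepsilon)m/2\rceil\le(1/2-\varepsilon/4)m.$$
By Kleitman's theorem and the Chernoff bound, this set has density at most $e^{-\varepsilon^2m/8}$. There are at most $2^s$ sketches.

Take $z_i=(1+\sigma_i)/2$. If $z$ is not bad, let $I$ be the set where it differs from a corresponding $z'$. Then $z-z'$ equals $\sigma$ on $I$ and zero elsewhere. ∎

*Proof of Theorem 7.1.* For a large constant $C_2$, set
$$m=\lceil C_2s/\varepsilon^3\rceil,\qquad q=\lceil C_2(ms)^3/\varepsilon^9\rceil,\qquad h=\lfloor\varepsilon qm\rfloor,$$
$$N=qm+3h,\qquad\kappa=(\eta/(6q))^{1/3}.$$
Partition $[N]$ uniformly at random into three noise sets $H_1,H_2,H_3$ of size $h$ and $q$ groups $F_1,\dots,F_q$ of size $m$. Let $V$ be the union of the groups. Choose independent uniform signs $\sigma_i$ for $i\in V$.

**Queries.** Let $\mathcal K=\{\mu\in[0,1-\varepsilon]^V:\sum_i(1-\mu_i)\le3\varepsilon N\}$. Noise coordinates are always fresh uniform bits. A group is in *state* $\theta\in[-1,1]$ if each of its coordinates independently equals $\sigma_i$ with probability
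$$p_i=(1+\theta\mu_i)/2,$$
and equals $0$ otherwise. All groups are in state $-1$ under $P^0$ and in state $1$ under $P^1$. Both expectations in (4) equal $3h/2+\sum_i(1-\mu_i)/2\le3\varepsilon N$.

A probe draws $k\in[q]$ and $\theta\in[-1,1]$ uniformly. It puts the groups before $F_k$ in state $1$, the group $F_k$ in state $\theta$, and the later groups in state $-1$. For $i\in F_k$, it sets $\psi_i=q/p_i$ if $x_i\ne0$, and $\psi_i=-q/(1-p_i)$ otherwise. All other $\psi_i$ are zero. We may take $\Psi=2q\sqrt m/\varepsilon$.

Write $y_i=\nabla[\sigma_iA_i]$, and write $1$ for $\delta_0$. Let $\rho_k$ be the law of the contribution to the sketch from outside $F_k$, when $F_k$ is probed. It does not depend on $\theta$. Put $\Lambda_k(\omega)=\langle f,\rho_k\omega\rangle$. For $i\in F_k$, Lemma 2.3 gives
$$g_i=\mathbb E_\theta\,\Lambda_k\Big(y_i\prod_{l\in F_k\setminus\{i\}}(1+p_ly_l)\Big).\tag{6}$$
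By the same lemma with $c_i=\mu_i/2$, moving $F_k$ from state $-1$ to state $1$ changes the mean answer by $\sum_{i\in F_k}\mu_ig_i$. Summing over $k$ shows that the advantage is $\langle\mu,g\rangle$.

**The hard choice.** Let $d_i=\max_{c\le3}d_{H_c}(i)$. Call $F_k$ *good* if $\sum_{i\in F_k}d_i\le\kappa$ and $F_k$ has a subset $I_k$ as in Lemma 7.2. By Lemma 3.1, the first condition fails with probability at most
$$\frac{3m\sqrt{6s/h}}\kappa=O\big((ms/\varepsilon)^{1/2}q^{-1/6}\big).$$
For large $C_2$, this is at most $\varepsilon/200$, and so is the failure probability in Lemma 7.2. Hence, with probability at least $0.99$, all but $\varepsilon q$ groups are good.

On this event, let $\mu^*$ equal $1-\varepsilon$ on the sets $I_k$ of the good groups, and $0$ elsewhere. Then $\sum_i(1-\mu_i^*)\le3\varepsilon|V|$, so $\mu^*\in\mathcal K$.

**Cancellation.** Fix a good group and drop the index $k$. The law $\rho$ has the factor $\nu_{H_1}\nu_{H_2}\nu_{H_3}$, and $\|y_i\nu_{H_c}\|=d_{H_c}(i)$ for either sign $\sigma_i$. Therefore
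$$|\Lambda(y_iy_ly_{l'}\pi)|\le d_id_ld_{l'}\quad\text{for every distribution }\pi.\tag{7}$$
Consider any product $\prod_l(1+p_ly_l)$ with all $p_l\in[0,1]$. Grouping its monomials of degree at least $c$ by their $c$ smallest indices, we see that they sum to
$$\sum_{l_1<\dots<l_c}p_{l_1}\cdots p_{l_c}\,y_{l_1}\cdots y_{l_c}\prod_{l>l_c}(1+p_ly_l).\tag{8}$$
Each trailing product in (8) is a distribution.

Apply (8) with $c=2$ to (6). Since $\mathbb E_\theta p_l=1/2$, inequality (7) gives
$$\Big|g_i-\Lambda\Big(y_i+\tfrac12y_i\sum_{l\in F\setminus\{i\}}y_l\Big)\Big|\le d_i\kappa^2.$$
Define
$$e_1=\sum_{i\in I}y_i,\qquad e_2=\sum_{i,l\in I,\ i<l}y_iy_l,\qquad e'=\sum_{l\in F\setminus I}y_l.$$
Summing the previous bound over $i\in I$ yields
$$\Big|\sum_{i\in I}g_i-\Lambda(e_1+e_2)-\tfrac12\Lambda(e_1e')\Big|\le\kappa^3.$$

Since $\sum_{i\in I}\sigma_iA_i=0$, we have $\prod_{i\in I}(1+y_i)=1$. Thus $-(e_1+e_2)$ is the expression (8) for this product with $c=3$, and $-e_1$ is the expression with $c=2$. By (7), both $|\Lambda(e_1+e_2)|$ and $|\Lambda(e_1e')|$ are at most $\kappa^3$. Hence $|\sum_{i\in I}g_i|\le3\kappa^3$.

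Summing over the good groups gives $\langle\mu^*,g\rangle\le3q\kappa^3=\eta/2$, which is (5). Lemmas 6.2 and 2.2 complete the proof, with $N=O(B^{21}s^7)$ and $T=O(Nq^2m/\varepsilon^2)=O(B^{62}s^{20})$. ∎
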